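# ON EXISTENCE AND NONEXISTENCE THRESHOLDS FOR OPTIMAL CONTROLS OF SEMILINEAR ELLIPTIC EQUATIONS WITH NONLINEAR NEUMANN BOUNDARY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $\int_\Omega(Ay^2+Byu+Cu^2)\,dx$, with $C<0$ and $a\le u\le b$, subject to a monotone semilinear elliptic equation with a nonlinear Neumann boundary condition. Luan gave sufficient conditions for the existence of an optimal control and left nonexistence open. For $B>0$, under explicit inequalities on the data, we prove that existence fails exactly when $C(a+b)$ lies between two thresholds. On small domains with a strictly dissipative boundary condition, we decide the existence question except in two borderline cases. For $B\ne0$ we also decide it for weak boundary flux, except at two values of $C(a+b)$. The nonexistence interval found there persists on large domains, whatever the strength of the flux.

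*Mathematics Subject Classification.* Primary: 49J20; Secondary: 49J45, 35J66.

*Key words and phrases.* Optimal control, semilinear elliptic equation, Neumann boundary condition, nonexistence, relaxed control.

## 1. Introduction

Whether an optimal control exists is the first question to settle for a control problem. Under Cesari's convexity condition the answer is positive in great generality; see [3], [7].

Without convexity, minimizing sequences may oscillate, and the answer depends on the structure of the system. Neustadt [14] treated finite-dimensional linear systems. For elliptic equations the usual tool is relaxation [17]: one solves a convexified problem and asks whether some solution is a classical control. In this way Lou proved an existence theorem for semilinear equations [8] and studied both existence and nonexistence for linear ones [9], [10]. Luan [11] considered both questions for a semilinear Dirichlet problem.

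The work closest to ours is Luan [12], which studies the problem considered here. It proves existence under eight sets of inequalities, each requiring $AB\neq0$ and a control of one sign. It also points out that the boundary condition prevents its method from giving the expected nonexistence results. We know of no later solution of that problem. The present paper goes beyond [12] in four respects.

(i) On a given domain, for $B>0$ and under any one of three explicit conditions, we obtain a necessary and sufficient condition for existence (Theorem 2.1).

(ii) On small domains with a strictly dissipative boundary condition, we decide existence for all $C$ at once, except in two borderline cases (Theorem 2.3).

(iii) For $B>0$ and $C(a+b)$ in an explicit interval, existence forces the volume of the domain to be bounded by a multiple of its boundary area (Theorem 2.4). This gives nonexistence on large domains and for weak flux. The interval is sharp for weak flux and, under further assumptions, for large domains (Theorem 2.5).

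(iv) The sufficient conditions of [12] are replaced by weaker ones (Theorem 2.2). Two of the eight cases in [12] turn out to need an additional sign hypothesis (Remark 2).

We do not obtain a closed criterion for all data on all domains. Remark 1 says what is left.

As in [9], [12], we use the fact that the Laplacian of the switching function vanishes almost everywhere on its zero set. The new step is to estimate the complementary set, where the control is extremal. For $B>0$ the switching function solves an equation of two-phase obstacle type (see [16]). An $L^1$ estimate in the manner of Brezis and Strauss [2] then controls that set by boundary integrals in which the adjoint state does not appear. For $B=0$ we use a local energy method of the kind described in [1].

The case $B<0$ is included to complete the classification. It reflects Kelley's condition for singular extremals [6], and we treat it by oscillating perturbations, an idea used for bang-bang results by Mazari, Nadin and Privat [13]. See [4] for recent related work.

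Section 2 states the results, Section 3 studies the relaxed problem, and Section 4 contains the proofs. Two basic propositions are proved in the Appendix.

## 2. Formulation of the problem and the main results

Let $\Omega\subset\mathbb R^n$ be a bounded domain whose boundary $\Gamma$ is smooth, with outward normal $\nu$. For $a<b$, let $U=[a,b]$ and let $\mathcal U$ be the set of measurable functions $u:\Omega\to U$. The state $y=y_u$ is the bounded weak solution of

$$-\Delta y=f(y)+u\ \text{ in }\Omega,\qquad \partial_\nu y=g(y)\ \text{ on }\Gamma. \tag{1}$$

Our standing assumption omits the growth and sign conditions of [12]:

**(S)** $f,g\in C^1(\mathbb R)$, and $f'\le-r_1$, $g'\le-r_2$ for some constants $r_1>0$, $r_2\ge0$.

The problem is the following.

**(P)** Find $\bar u\in\mathcal U$, called an optimal control, which minimizes

$$J(u)=\int_\Omega(Ay_u^2+By_uu+Cu^2)\,dx .$$

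If $C\ge0$, the direct method gives an optimal control, so the case of interest is $C<0$.

Let $\xi=y_a$ and $\eta=y_b$, and put $l_1=\min\xi$, $l_2=\max\eta$, $I=[l_1,l_2]$. The adjoint state $\psi=\psi_u$ solves

$$-\Delta\psi=f'(y_u)\psi-2Ay_u-Bu\ \text{ in }\Omega,\qquad \partial_\nu\psi=g'(y_u)\psi\ \text{ on }\Gamma. \tag{2}$$

Define $\theta_1,\theta_2$ by

$$-\Delta\theta_1+r_1\theta_1=1,\quad \partial_\nu\theta_1+r_2\theta_1=0;\qquad -\Delta\theta_2+r_1\theta_2=0,\quad \partial_\nu\theta_2=1,$$

and let $\tau_i=\max\theta_i$. Let $\Lambda$ be the first eigenvalue of $-\Delta+r_1$ with the boundary condition $\partial_\nu z+r_2z=0$. Writing $t^\pm=\max\{\pm t,0\}$, set

$$\Pi=\Big[-\tau_1\max_{(s,v)\in I\times U}(2As+Bv)^+,\ \ \tau_1\max_{(s,v)\in I\times U}(2As+Bv)^-\Big],\qquad p_0=\max_{p\in\Pi}|p|.$$

We shall see that all states take values in $I$ and all adjoint states take values in $\Pi$. Next put $\kappa=C(a+b)$ and

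$$\begin{aligned}
h(s)&=(Bs+\kappa)f'(s)-Bf(s)-2As,\\
k(s)&=(Bs+\kappa)g'(s)-Bg(s),\\
m(s)&=\min\{h(s)-2Ba,\ 2Bb-h(s)\}.
\end{aligned}$$

Finally, let $J_0$ denote $J$ with $C=0$, and define two thresholds, independent of $C$:

$$\kappa_a=\sup_{u\in\mathcal U\setminus\{a\}}\frac{J_0(a)-J_0(u)}{\int_\Omega(u-a)},\qquad \kappa_b=\inf_{u\in\mathcal U\setminus\{b\}}\frac{J_0(u)-J_0(b)}{\int_\Omega(b-u)}. \tag{3}$$

**Theorem 2.1.** *Let (S) hold and $B>0$.*

*(a) Let $C<0$ and assume one of the following:*

- *(i) $k\le0$ and $h<2Bb$ on $I$;*
- *(ii) $k\ge0$ and $h>2Ba$ on $I$;*
- *(iii) $|\Gamma|\max_I|k|<|\Omega|\min_I m$.*

*Then (P) has no optimal control if and only if $\kappa_b<\kappa<\kappa_a$. In case (iii) these inequalities always hold.*

*(b) Suppose that $f',g'$ are Lipschitz on $I$ with constants $L_1,L_2$, and that for some $t\in[0,1]$*

$$p_0L_1\le2A+2(1-t)B\Lambda,\qquad p_0L_2\le2tBr_2. \tag{4}$$

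*(This holds if $f,g$ are affine and $A\ge-B\Lambda$.) Then*

$$\kappa_a=\max_{\overline\Omega}(\psi_a-B\xi),\qquad \kappa_b=\min_{\overline\Omega}(\psi_b-B\eta). \tag{5}$$

**Theorem 2.2.** *Let (S) hold and $C<0$. Then (P) has an optimal control in each of the following cases:*

- *(i) $B<0$;*
- *(ii) $h(s)\ne2Bv$ whenever $v\in(a,b)$, $s\in I$ and $Bs+\kappa\in\Pi$.*

*In particular, (P) has an optimal control for every $C$ if*

$$pf'(s)\ne2As+Bf(s)+2Bv\qquad\text{for all }(p,s,v)\in\Pi\times I\times(a,b). \tag{6}$$

**Remark 1.** For $B>0$, these two theorems decide existence unless $k$ changes sign on $I$ or $h$ takes one of the values $2Ba$, $2Bb$ on $I$. If $g$ is affine, then $k$ is constant and only the second exception remains.

**Example.** Let $f(y)=1-y$, $g(y)=\beta(2-y)$ with $\beta>0$, $U=[0,1]$, $B=1$ and $|A|<1/4$. Take $r_1=1$, $r_2=\beta$. Then $I\subset[1,2]$ by (11) below, $k=-\beta(C+2)$, and $h(s)=-C-1-2As$.

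Condition (i) of Theorem 2.1 holds for $C\ge-2$, condition (ii) for $C\le-2$, and condition (iii) for $C=-2$. Thus, on every domain, existence fails exactly for the negative $C$ in an open interval which contains $-2$ and has endpoints (5). If $A=0$, then $\xi=2-\theta_1$, $\eta=2$, $\psi_a=0$ and $\psi_b=-\theta_1$, so existence fails exactly when $|C+2|<\tau_1$.

In the next results, $\Omega_1$ is a fixed bounded smooth domain.

**Theorem 2.3.** *Let (S) hold with $r_2>0$, let $s_0$ be the zero of $g$, and put*

$$d(v)=2As_0+Bf(s_0)+2Bv .$$

*There is $\lambda_0>0$, independent of $C$, such that the following holds for $\Omega=\lambda\Omega_1$ and $0<\lambda<\lambda_0$.*

- *(i) If $d(a)>0$ or $d(b)<0$, then (P) has an optimal control for every $C$.*
- *(ii) If $d(a)<0<d(b)$ and $C<0$, then (P) has no optimal control if and only if $\kappa\in(\kappa_b,\kappa_a)$. This interval contains $-Bs_0$, and its length lies between two positive multiples of $\lambda$. If $f',g'$ are locally Lipschitz, its endpoints are given by (5).*

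Only cases with $d(a)=0$ or $d(b)=0$ are left out.

For large domains and weak flux, the thresholds come from a function of one variable. Define $\xi_0<\eta_0$ by $f(\xi_0)=-a$ and $f(\eta_0)=-b$. Put $I_0=[\xi_0,\eta_0]$, $w(s)=As^2-Bsf(s)$, and

$$\kappa_a^0=\sup_{\xi_0<s\le\eta_0}\frac{w(\xi_0)-w(s)}{f(\xi_0)-f(s)},\qquad \kappa_b^0=\inf_{\xi_0\le s<\eta_0}\frac{w(s)-w(\eta_0)}{f(s)-f(\eta_0)}. \tag{7}$$

The function $W=w-\kappa f$ attains its minimum over $I_0$ at $\xi_0$ exactly when $\kappa\ge\kappa_a^0$, and at $\eta_0$ exactly when $\kappa\le\kappa_b^0$.

**Theorem 2.4.** *Let (S) hold, $C<0$, $B>0$ and $\kappa_b^0<\kappa<\kappa_a^0$. Let $I\cup I_0\subset[-L,L]$. There is a constant $K$, depending only on $L,f,a,b,A,B,C$, such that (P) has no optimal control if*

$$|\Omega|>K\,\|g\|_{C^1([-L,L])}\,|\Gamma| .$$

**Theorem 2.5.** *Let (S) hold, $C<0$ and $B\ge0$. If $B=0$, assume also that $f$ is real analytic.*

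- *(i) Fix $\Omega$ and replace $g$ by $\varepsilon g$. For all small $\varepsilon>0$, (P) has no optimal control if $\kappa\in(\kappa_b^0,\kappa_a^0)$, and has one if $\kappa\notin[\kappa_b^0,\kappa_a^0]$.*
- *(ii) Fix $g$ and let $\Omega=\lambda\Omega_1$. If $\kappa\in(\kappa_b^0,\kappa_a^0)$, then (P) has no optimal control for all large $\lambda$.*
- *(iii) Suppose that $B>0$, that $g$ has a zero in $I_0$, and that $h$ is nonincreasing on $I_0$. Then (P) has an optimal control on every bounded smooth domain if and only if $\kappa\notin(\kappa_b^0,\kappa_a^0)$.*

The condition on $h$ in (iii) holds, for instance, if $f$ is affine and $A\ge0$.

**Remark 2.** We compare with Theorems 2.1 and 2.2 of [12], where $f(0),g(0)>0$.

Their cases (ii) and (iv) have $B<0$, so they follow from our Theorem 2.2(i). In their cases (i), and in their cases (iii) when $l_2<0$, the hypotheses imply that one of the following pairs of inequalities holds on $I\times U$:

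$$2As+Bv\le0\le2As+Bf(s)+2Ba,\qquad\text{or}\qquad 2As+Bf(s)+2Bb\le0\le2As+Bv.$$

The first gives $\Pi\subset[0,\infty)$ and the second gives $\Pi\subset(-\infty,0]$. Each therefore implies (6).

The hypothesis $l_2<0$ is not stated in [12], but cases (iii) fail without some such restriction. Take $g\equiv\varepsilon$ and one of the following sets of data.

| Case in [12] | $f(y)$ | $U$ | $(A,B,C)$ | $I_0$ | Minimum point of $W$ |
|---|---|---|---|---|---|
| 2.1(iii) | $2-y$ | $[-3,-1]$ | $(-\frac14,1,-\frac12)$ | $[-1,1]$ | $0$ |
| 2.2(iii) | $3-y$ | $[-2,0]$ | $(\frac14,1,-\frac18)$ | $[1,3]$ | $\frac{11}{10}$ |

As $\varepsilon\to0$ we have $(l_1,l_2)\to(\xi_0,\eta_0)$, and the conditions of [12] tend to $-\frac12\le A\le3$ and $A\le2$, respectively. They thus hold for small $\varepsilon$. Yet there is no optimal control, by Theorem 2.5(i).

## 3. Existence and optimality conditions for optimal relaxed controls

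We assume (S) from now on. Consider the linear problem

$$-\Delta z+c_1z=F\ \text{ in }\Omega,\qquad \partial_\nu z+c_2z=G\ \text{ on }\Gamma, \tag{8}$$

where $c_1\ge r_1$, $c_2\ge r_2$, $F$ and $G$ are bounded and measurable. It has a unique weak solution $z\in H^1(\Omega)$. This solution is Hölder continuous on $\overline\Omega$ by [15], and belongs to $W^{2,p}_{\rm loc}(\Omega)$ for all $p<\infty$ by [5]. On a fixed domain, the corresponding norms are bounded in terms of $r_1$ and the bounds on $c_1,c_2,F,G$.

The next two propositions are proved in the Appendix.

**Proposition 1.** *The solution of (8) satisfies*

$$r_1\int_\Omega z^+\le\int_{\{z>0\}}F+\int_\Gamma G^+, \tag{9}$$

$$z\le\tau_1\|F^+\|_\infty+\tau_2\|G^+\|_\infty. \tag{10}$$

*If $F\ge0$ and $G=0$, then $z\ge0$ and $\int_\Gamma z\le\tau_2\int_\Omega F$.*

**Proposition 2.** *For each $u\in\mathcal U$, problem (1) has a unique bounded weak solution. The states form a bounded set in $H^1(\Omega)$ and in a Hölder space on $\overline\Omega$. If $u_j\to u$ weakly-$*$ in $L^\infty(\Omega)$, then $y_{u_j}\to y_u$ uniformly.*

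By the mean value theorem, for any constant $s$ the function $y_u-s$ solves a problem (8) with $F=u+f(s)$ and $G=g(s)$. Taking $s=\xi_0$ and $s=\eta_0$ in Proposition 1, we obtain

$$\xi_0-\tau_2\,g(\xi_0)^-\le y_u\le\eta_0+\tau_2\,g(\eta_0)^+, \tag{11}$$

$$r_1\int_\Omega\operatorname{dist}(y_u,I_0)\le|\Gamma|\big(g(\xi_0)^-+g(\eta_0)^+\big). \tag{12}$$

Likewise, if $u,u+v\in\mathcal U$, then $z=y_{u+v}-y_u$ solves a problem (8) with $F=v$ and $G=0$. Hence $\xi\le y_u\le\eta$ for every $u$, and

$$\int_\Omega vz\ge\int_\Omega(|\nabla z|^2+r_1z^2)+r_2\int_\Gamma z^2. \tag{13}$$

Applying (10) to $\pm\psi_u$ shows that $\psi_u$ takes values in $\Pi$. Applying it to the positive first eigenfunction gives $\Lambda\ge1/\tau_1$.

A relaxed control assigns to each $x$ a probability measure on $U$, and its state depends only on the mean $u(x)$. When $C<0$, the cheapest measure with a given mean is carried by $\{a,b\}$. Up to an additive constant, the relaxed problem therefore takes the following form.

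**(RP)** Minimize $\hat J(u)=J_0(u)+\kappa\int_\Omega u$ over $\mathcal U$.

In statements about (RP) alone, $\kappa$ may be any real number. By (3),

$$a\text{ solves (RP)}\iff\kappa\ge\kappa_a,\qquad b\text{ solves (RP)}\iff\kappa\le\kappa_b. \tag{14}$$

Testing (1) with $By_u+\kappa$ gives a second expression for the cost:

$$\hat J(u)=\int_\Omega\big(B|\nabla y_u|^2+W(y_u)\big)-\int_\Gamma(By_u+\kappa)g(y_u). \tag{15}$$

We call $u$ *bang-bang* if $u\in\{a,b\}$ almost everywhere.

**Lemma 3.1.** *Problem (RP) has a solution. If $C<0$, the optimal controls of (P) are exactly the bang-bang solutions of (RP).*

*Proof.* By Proposition 2, $\hat J$ is sequentially weakly-$*$ continuous on the sequentially weakly-$*$ compact set $\mathcal U$, so it has a minimizer. Moreover,

$$J(u)=\hat J(u)-Cab|\Omega|+|C|\int_\Omega(u-a)(b-u).$$

Every $u\in\mathcal U$ is a weak-$*$ limit of bang-bang controls: on each cell of a fine grid, replace $u$ by a bang-bang function with the same mean. Hence $\inf J=\min\hat J-Cab|\Omega|$, and the second assertion follows. ∎

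The *switching function* of $u$ is $\varphi_u=\psi_u-By_u-\kappa$. By (1) and (2), it is the weak solution of

$$\begin{cases}-\Delta\varphi_u-f'(y_u)\varphi_u=h(y_u)-2Bu&\text{in }\Omega,\\ \partial_\nu\varphi_u-g'(y_u)\varphi_u=k(y_u)&\text{on }\Gamma.\end{cases} \tag{16}$$

For a solution $\bar u$ of (RP) we write $\bar y,\bar\psi,\bar\varphi$ for the associated functions.

**Lemma 3.2.** *Let $u,u+v\in\mathcal U$ and $z=y_{u+v}-y_u$. Put $R_f=f(y_u+z)-f(y_u)-f'(y_u)z$, and define $R_g$ in the same way. Then*

$$\hat J(u+v)-\hat J(u)=\int_\Omega(-\varphi_uv+Az^2+Bvz-\psi_uR_f)-\int_\Gamma\psi_uR_g. \tag{17}$$

*If $\bar u$ solves (RP), then almost everywhere*

$$\bar u=b\ \text{ on }\{\bar\varphi>0\},\qquad \bar u=a\ \text{ on }\{\bar\varphi<0\},\qquad h(\bar y)=2B\bar u\ \text{ on }\{\bar\varphi=0\}. \tag{18}$$

*Proof.* The left side of (17) equals

$$\int_\Omega\big[(2Ay_u+Bu)z+(By_u+\kappa)v+Az^2+Bvz\big].$$

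We have $-\Delta z-f'(y_u)z=v+R_f$ and $\partial_\nu z-g'(y_u)z=R_g$. Testing this problem with $\psi_u$, and (2) with $z$, gives

$$\int_\Omega(2Ay_u+Bu)z=-\int_\Omega\psi_u(v+R_f)-\int_\Gamma\psi_uR_g.$$

This proves (17).

Now apply (17) at $\bar u$ with $v=t(u-\bar u)$, where $u\in\mathcal U$ and $t\downarrow0$. By (10), $\|z\|_\infty=O(t)$, so all terms but the first are $o(t)$. Thus $\int_\Omega\bar\varphi(u-\bar u)\le0$ for every $u\in\mathcal U$, which gives the first two statements of (18).

Since $\bar\varphi\in W^{2,2}_{\rm loc}(\Omega)$, we have $\Delta\bar\varphi=0$ almost everywhere on $\{\bar\varphi=0\}$ (see [12, Lemma 3.3]). The third statement follows from (16). ∎

The next lemma is the source of our nonexistence results for $B>0$.

**Lemma 3.3.** *Every solution $\bar u$ of (RP) satisfies*

$$\int_{\{\bar u=b\}}\big(2Bb-h(\bar y)\big)\le\int_\Gamma k(\bar y)^+,\qquad \int_{\{\bar u=a\}}\big(h(\bar y)-2Ba\big)\le\int_\Gamma k(\bar y)^-. \tag{19}$$

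*Consequently, with $E=\{\bar u=a\}\cup\{\bar u=b\}$,*

$$\int_Em(\bar y)\le\int_\Gamma|k(\bar y)|. \tag{20}$$

*Proof.* Apply (9) to (16). By (18),

$$\int_{\{\bar\varphi>0\}}\big(2Bb-h(\bar y)\big)\le\int_\Gamma k(\bar y)^+ .$$

Up to a null set, $\{\bar u=b\}$ is the union of $\{\bar\varphi>0\}$ and $\{\bar\varphi=0,\ \bar u=b\}$. On the latter set the integrand vanishes, again by (18). This proves the first inequality. The second follows by applying (9) to $-\bar\varphi$, and adding the two gives (20). ∎

## 4. Proofs of the main results

Below, $K$ denotes a positive constant which may change from line to line and does not depend on $\lambda$ or $\varepsilon$.

**Proof of Theorem 2.1.** (a) Let $\bar u$ solve (RP). Under (i), the first inequality in (19) has a positive integrand and a zero right side, so $|\{\bar u=b\}|=0$. Under (ii), the second gives $|\{\bar u=a\}|=0$. Under (iii) we have $\min_Im>0$, and (20) gives $|E|<|\Omega|$, so $\bar u$ is not bang-bang.

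In every case, a bang-bang solution of (RP) must be one of the constants $a,b$. The assertion follows from Lemma 3.1 and (14). Note that (iii) implies $\kappa_b<\kappa<\kappa_a$ for any real $\kappa$.

(b) In (17) we have $|\psi_uR_f|\le\frac12p_0L_1z^2$ and $|\psi_uR_g|\le\frac12p_0L_2z^2$. By (13),

$$\int_\Omega vz\ge(1-t)\Lambda\int_\Omega z^2+tr_2\int_\Gamma z^2.$$

Hence (4) yields $\hat J(u+v)-\hat J(u)\ge-\int_\Omega\varphi_uv$. Together with (18), this shows that $a$ solves (RP) if and only if $\varphi_a\le0$, and that $b$ does if and only if $\varphi_b\ge0$. This holds for every real $\kappa$, so comparison with (14) gives (5). ∎

**Proof of Theorem 2.2.** By Lemma 3.1, it suffices to show that every solution $\bar u$ of (RP) is bang-bang.

By (18), almost everywhere on $\{a<\bar u<b\}$ we have $B\bar y+\kappa=\bar\psi\in\Pi$ and $h(\bar y)=2B\bar u$. Under (ii) this set is therefore null. Condition (6) implies (ii) on taking $p=Bs+\kappa$.

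Now let $B<0$, and suppose that $\bar u$ is not bang-bang. Then there are $\delta>0$ and a compact set $S\subset\Omega$ with $|S|>0$ on which $a+\delta\le\bar u\le b-\delta$ and $\bar\varphi=0$.

*Step 1: the perturbation.* Fix a nonzero $\zeta\in C_c^\infty((0,1)^n)$. The functions $1,x_1,\dots,x_n,\zeta$ are linearly independent on the unit cube. Hence there is $\mu\in(0,1)$ such that their Gram matrices over subsets of measure at least $\mu$ are uniformly positive definite.

Call a cube $Q$ of the grid of mesh $\varepsilon$ *good* if $|S\cap Q|\ge\mu|Q|$. For a good cube, let $\zeta_Q$ be $\zeta$ transplanted to $Q$ by translation and dilation. Let $\ell_Q$ be its $L^2(S\cap Q)$-projection onto the affine functions. By the choice of $\mu$,

$$|\ell_Q|\le K\ \text{ on }Q,\qquad \int_{S\cap Q}(\zeta_Q-\ell_Q)\zeta_Q=\int_{S\cap Q}(\zeta_Q-\ell_Q)^2\ge|Q|/K.$$

For small $\varepsilon$, the good cubes lie in a fixed open set $\Omega'\Subset\Omega$. By the Lebesgue density theorem, their total measure is at least $|S|/2$. Put

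$$v=t_0\sum_{Q\text{ good}}\mathbf 1_{S\cap Q}\,(\zeta_Q-\ell_Q),$$

where $t_0>0$ is independent of $\varepsilon$ and so small that $|v|\le\delta$. Then $\bar u+v\in\mathcal U$. The function $z=y_{\bar u+v}-\bar y$ solves (8) with $F=v$, $G=0$ and coefficients bounded independently of $\varepsilon$.

*Step 2: estimates of $z$.* Test the equation of $z$ with $\sum_Q\zeta_Q$, whose $H^1$ norm is at most $K/\varepsilon$. By Step 1, $\int_\Omega v\sum_Q\zeta_Q\ge1/K$, so $\|z\|_{H^1}\ge\varepsilon/K$. Then (13) gives

$$\int_\Omega vz\ge\varepsilon^2/K.$$

Let $\phi$ solve (8) with the same coefficients and with $F=\operatorname{sign}z$, $G=\operatorname{sign}z$. Then $\|\phi\|_{H^2(\Omega')}\le K$. On each good cube, $v$ is orthogonal to the affine functions, and $\phi$ is within $K\varepsilon^2\|D^2\phi\|_{L^2(Q)}$ of an affine function in $L^2(Q)$. Therefore

$$\int_\Omega|z|+\int_\Gamma|z|=\int_\Omega v\phi\le K\varepsilon^2 .$$

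Since $z$ is bounded in a Hölder space, it follows that $\|z\|_\infty\to0$.

*Step 3: conclusion.* As $f,g\in C^1$, the quantities $z^2$, $|R_f|$ and $|R_g|$ are bounded by $o(1)|z|$, uniformly. Also $\bar\varphi v=0$. By (17),

$$\hat J(\bar u+v)-\hat J(\bar u)\le-|B|\varepsilon^2/K+o(\varepsilon^2)<0$$

for small $\varepsilon$, which contradicts optimality. ∎

**Proof of Theorem 2.3.** All constants in this proof are independent of $\kappa$. Let $\omega\ge0$ solve $-\Delta\omega=1$ in $\Omega_1$ with $\omega=0$ on $\partial\Omega_1$. The function

$$\lambda^2\omega(x/\lambda)+\lambda\|\nabla\omega\|_\infty/r_2$$

is a supersolution of the problem defining $\theta_1$. Hence $\tau_1\le K\lambda$ for $\lambda\le1$. Applying (10) to $\pm(y_u-s_0)$, we obtain

$$I\subset[s_0-K\lambda,\,s_0+K\lambda],\qquad \Pi\subset[-K\lambda,K\lambda]. \tag{21}$$

(i) If $B<0$, apply Theorem 2.2(i). If $B\ge0$, then $d$ is nondecreasing and so has no zero in $U$. By (21), condition (6) holds for small $\lambda$.

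(ii) Here $B>0$. Put $q=\kappa+Bs_0$. Then $h=h_0+qf'$ and $k=k_0+qg'$, where

$$h_0(s)=B(s-s_0)f'(s)-Bf(s)-2As,\qquad k_0(s)=B\big[(s-s_0)g'(s)-g(s)\big].$$

We have $h_0(s_0)-2Ba=-d(a)>0$ and $2Bb-h_0(s_0)=d(b)>0$. Also $g(s_0)=0$ and $g\in C^1$. By (21), there is $\delta>0$ such that, for small $\lambda$,

$$2Ba+2\delta\le h_0\le2Bb-2\delta\ \text{ on }I,\qquad \max_I|k_0|=o(\lambda).$$

The ratio $|\Omega|/|\Gamma|$ is a fixed multiple of $\lambda$. We can therefore fix $c>0$ so small that, for small $\lambda$, the following statements hold.

- If $|q|\le c\lambda$, then $m\ge\delta$ on $I$ and $\max_I|k|<\delta|\Omega|/|\Gamma|$.
- If $q\ge c\lambda$, then $k\le o(\lambda)-cr_2\lambda\le0$ and $h\le h_0<2Bb$ on $I$.
- If $q\le-c\lambda$, then $k\ge0$ and $h\ge h_0>2Ba$ on $I$.

Thus Theorem 2.1(a) applies for every $C<0$. The first case also shows that $[-Bs_0-c\lambda,-Bs_0+c\lambda]\subset(\kappa_b,\kappa_a)$.

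By (21), $|\bar\varphi+q|\le K\lambda$ for every solution of (RP). If $|q|>K\lambda$, that solution is $a$ or $b$ by (18). Hence $\kappa_a-\kappa_b\le2K\lambda$.

Finally, $p_0\le K\lambda$ and $\Lambda\ge1/(K\lambda)$. If $f',g'$ are locally Lipschitz, (4) therefore holds with $t=\frac12$ for small $\lambda$. ∎

**Proof of Theorem 2.4.** Put $\gamma=\|g\|_{C^1([-L,L])}$, and let $\bar u$ solve (RP). In this proof, constants depend only on the quantities listed in the theorem.

*Step 1. This step uses only $B\ge0$.* The set $M$ of minimum points of $W$ over $I_0$ is a compact subset of $(\xi_0,\eta_0)$. Choose $s^*\in M$ and put $u^*=-f(s^*)\in(a,b)$. By (9), $\|y_{u^*}-s^*\|_{L^1(\Omega)}\le\gamma|\Gamma|/r_1$. Hence

$$\hat J(\bar u)\le\hat J(u^*)=\int_\Omega\big[Ay_{u^*}^2+(By_{u^*}+\kappa)u^*\big]\le|\Omega|W(s^*)+K\gamma|\Gamma|.$$

On the other hand, (15) gives $\hat J(\bar u)\ge\int_\Omega W(\bar y)-K\gamma|\Gamma|$. Define

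$$Z(s)=W(s)-W(s^*)+\Big(1+\max_{[-L,L]}|W'|\Big)\operatorname{dist}(s,I_0).$$

On $[-L,L]$, this function is continuous and nonnegative, and it vanishes exactly on $M$. The two estimates above and (12) yield

$$\int_\Omega Z(\bar y)\le K\gamma|\Gamma|. \tag{22}$$

*Step 2.* Differentiation gives

$$W'=-h-2Bf. \tag{23}$$

On $M$ we have $W'=0$ and $-f\in(a,b)$. Since $B>0$, it follows that $m>0$ on $M$.

Put $\delta=\frac12\min_Mm$. Then $m\ge\delta$ in a neighborhood of $M$, and $Z$ has a positive lower bound on the rest of $[-L,L]$. Hence $\delta\le m+KZ$ on $[-L,L]$. By (20) and (22),

$$\delta|E|\le\int_\Gamma|k(\bar y)|+K\int_\Omega Z(\bar y)\le K\gamma|\Gamma|.$$

If $|\Omega|>K\gamma|\Gamma|/\delta$, no solution of (RP) is bang-bang. Lemma 3.1 completes the proof. ∎

**Proof of Theorem 2.5.** *Step 1: nonexistence for $B>0$.* We first show that $\tau_2$ is bounded for $\Omega=\lambda\Omega_1$, $\lambda\ge1$. With $\omega$ as above, Hopf's lemma gives $c>0$ such that $-c\,\partial_\nu\omega\ge1$ on $\partial\Omega_1$. The function $\exp(-c\lambda\omega(x/\lambda))$ takes values in $(0,1]$, has normal derivative at least $1$, and has Laplacian bounded independently of $\lambda$. Adding a fixed constant makes it a supersolution of the problem defining $\theta_2$.

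By (11), in both (i) and (ii) the interval $I$ therefore stays in a fixed interval $[-L,L]\supset I_0$. Let $\gamma$ be the $C^1([-L,L])$ norm of the boundary nonlinearity. In both limits,

$$\gamma|\Gamma|=o(|\Omega|). \tag{24}$$

For $B>0$, the nonexistence statements follow from Theorem 2.4.

*Step 2: nonexistence for $B=0$.* Let $\kappa\in(\kappa_b^0,\kappa_a^0)$. Then $W$ is analytic and nonconstant. Hence $M$ is finite, and there are $N\ge2$ and $\delta>0$ such that

$$W'(s)(s-s^*)\ge\delta|s-s^*|^N\quad\text{for $s$ near any }s^*\in M. \tag{25}$$

Let $\bar u$ solve (RP). The estimates below are uniform in $\bar u$.

The function $h=-W'$ vanishes on $M$. So for every $t>0$ there is $K_t$ with $|h|\le t+K_tZ$ on $[-L,L]$. Applying (9) to $\pm\bar\varphi$ gives

$$r_1\int_\Omega|\bar\varphi|\le\int_\Omega|h(\bar y)|+\int_\Gamma|k(\bar y)|.$$

By (22) and (24), we conclude that $\int_\Omega(Z(\bar y)+|\bar\varphi|)=o(|\Omega|)$.

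For some fixed $\rho>0$, the domain $\Omega$ contains at least $|\Omega|/K$ disjoint balls of radius $2\rho$. On one of them, the integral of $Z(\bar y)+|\bar\varphi|$ is $o(1)$. Let $D_r$ be the concentric ball of radius $r$.

Since $\bar y$ and $\Delta\bar y$ are uniformly bounded, $\bar y$ is bounded in $C^{1,1/2}(\overline{D_\rho})$. After translation, any uniform limit of these functions takes values in the finite set $M$, and is therefore constant. Thus, for a suitable $s^*\in M$, the function $z=\bar y-s^*$ is uniformly $o(1)$ on $D_\rho$.

Test (16) with $\chi z$, where $0\le\chi\in C_c^\infty(D_\rho)$, and use (1). This gives

$$\int\chi\Big[W'(\bar y)z+\bar\varphi\big(\bar u+f(\bar y)-f'(\bar y)z\big)\Big]=\int\bar\varphi\,(2\nabla\chi\cdot\nabla z+z\Delta\chi).$$

The function $f(\bar y)-f'(\bar y)z$ is uniformly close to $f(s^*)\in(-b,-a)$. By (18) and (25), the expression in square brackets is at least $(|z|^N+|\bar\varphi|)/K$.

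Put $e(r)=\int_{D_r}(|z|^N+|\bar\varphi|)$. Interpolation between $L^N$ and $C^{1,1/2}$ gives $\alpha=\alpha(n,N)>0$ such that $\|z\|_{C^1(\overline{D_R})}\le Ke(R)^\alpha$ for $\rho/2\le R\le\rho$. Taking $\chi$ to be a standard cutoff between $D_r$ and $D_R$, we obtain

$$e(r)\le K(R-r)^{-2}e(R)^{1+\alpha},\qquad \rho/2\le r<R\le\rho.$$

The numbers $e_j=e\big(\frac\rho2(1+2^{-j})\big)$ thus satisfy $e_{j+1}\le K4^je_j^{1+\alpha}$. Since $e_0=o(1)$, we eventually have $Ke_0^\alpha\le4^{-1/\alpha}$, and induction gives $e_j\le4^{-j/\alpha}e_0$.

Hence $\bar y=s^*$ on $D_{\rho/2}$, and (1) gives $\bar u=-f(s^*)\in(a,b)$ there. By Lemma 3.1, (P) has no optimal control.

*Step 3: existence in (i).* The substitution $(y,u)\mapsto(-y,-u)$ preserves (S) and exchanges the two endpoints. It therefore suffices to treat $\kappa>\kappa_a^0$. By (7),

$$W(s)-W(\xi_0)\ge2\delta(s-\xi_0)\ \text{ on }I_0,\qquad\text{where } 2\delta=r_1(\kappa-\kappa_a^0).$$

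The difference quotient $(s',s)\mapsto\int_0^1W'(s'+t(s-s'))\,dt$ is continuous. So it is at least $\delta$ in a neighborhood of $\{\xi_0\}\times I_0$.

Let $u\in\mathcal U$ and $z=y_u-\xi\ge0$. By (10) and (11), $|\xi-\xi_0|\le K\varepsilon$ and $\operatorname{dist}(y_u,I_0)\le K\varepsilon$. Consequently $W(y_u)-W(\xi)\ge\delta z$ for small $\varepsilon$, uniformly in $u$. Moreover,

$$\int_\Omega(|\nabla y_u|^2-|\nabla\xi|^2)\ge2\int_\Omega\nabla\xi\cdot\nabla z=2\int_\Omega(f(\xi)+a)z+2\varepsilon\int_\Gamma g(\xi)z,$$

and $|f(\xi)+a|\le K\varepsilon$. Thus (15) gives

$$\hat J(u)-\hat J(a)\ge(\delta-K\varepsilon)\int_\Omega z-K\varepsilon\int_\Gamma z.$$

By Proposition 1, and by testing the equation of $z$ with $1$,

$$\int_\Gamma z\le\tau_2\int_\Omega(u-a)\le K\int_\Omega z+K\varepsilon\int_\Gamma z.$$

For small $\varepsilon$ we get $\int_\Gamma z\le K\int_\Omega z$, and then $\hat J(u)\ge\hat J(a)$. By Lemma 3.1, $a$ is an optimal control.

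*Step 4: proof of (iii).* Necessity follows from (ii). For sufficiency, note that $g(\xi_0)\ge0\ge g(\eta_0)$, so (11) gives $I\subset I_0$ on every domain.

If $\kappa\ge\kappa_a^0$, then $W'(\xi_0)\ge0$. By (23), $h(\xi_0)\le2Ba$, and hence $h\le2Ba$ on $I$. If $\kappa\le\kappa_b^0$, then $W'(\eta_0)\le0$, and in the same way $h\ge2Bb$ on $I$. In both cases Theorem 2.2(ii) applies. ∎

## Appendix

**Proof of Proposition 1.** Test (8) with $\min\{z^+/t,1\}$. The gradient term and the term containing $c_2$ are nonnegative. Letting $t\downarrow0$ gives (9).

In particular, nonpositive data give a nonpositive solution. This is the comparison principle used above, and it shows that $\theta_1,\theta_2\ge0$. The function $z-\|F^+\|_\infty\theta_1-\|G^+\|_\infty\theta_2$ then solves (8) with nonpositive data, which proves (10).

If $F\ge0$ and $G=0$, then $z\ge0$. Testing the equation of $\theta_2$ with $z$, and (8) with $\theta_2$, gives

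$$\int_\Gamma z=\int_\Omega(\nabla\theta_2\cdot\nabla z+r_1\theta_2z)\le\int_\Omega F\theta_2\le\tau_2\int_\Omega F.\qquad∎$$

**Proof of Proposition 2.** Choose $L$ so that both bounds in (11) lie in $(-L,L)$. Outside $[-L,L]$, replace $f$ and $g$ by their tangent lines at $\pm L$. The modified problem is the Euler equation of a strictly convex coercive functional on $H^1(\Omega)$, so it has a solution $y$.

The functions $y-\eta_0$ and $\xi_0-y$ solve problems of the form (8). By (10), $y$ satisfies (11), and hence solves the original problem. The difference of two bounded solutions solves (8) with zero data, which gives uniqueness.

By (11), the coefficients and data of the problem solved by $y_u-\eta_0$ are bounded independently of $u$. This gives the uniform $H^1$ and Hölder bounds.

If $u_j\to u$ weakly-$*$, every subsequence of $(y_{u_j})$ has a further subsequence converging uniformly and weakly in $H^1(\Omega)$. Its limit solves (1) with control $u$, and so equals $y_u$. ∎
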